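# Spectral properties of generic non-Hermitian Toeplitz matrices with branch points and no symbol

Claude

*Autonomous unpublished manuscript*

*Abstract*

When $|\rho|>1$, the Kac-Murdock-Szegö matrix $[\rho^{|j-k|}]$ has no symbol, but its spectrum still follows the analytic continuation of the symbol. We study complex Toeplitz matrices whose two triangles are generated by functions with finitely many algebraic-logarithmic singularities, in the case where branch points leave the two functions no common annulus. We prove a Szegö theorem that holds almost surely after an arbitrarily small random change of the diagonals, made once for all dimensions. The unit circle is replaced by the free boundary of an extremal partition of the sphere. The bounded eigenvalues are distributed as the continued symbol under harmonic measure on this boundary. The remaining eigenvalues form a positive fraction and are extraordinary. We also find the logarithm of the modulus of the characteristic polynomial, almost everywhere, with polylogarithmic error. For the matrices with off-diagonal entries $\rho^{|j-k|}/|j-k|$, these results hold without any random change, for every non-real $\rho$ with $|\rho|>1$.

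## 1. Introduction

For a sequence $(a_k)_{k\in\mathbf Z}$ of complex numbers, let

$$T_n=[a_{j-k}]_{j,k=1}^n,\qquad f_0(z)=\sum_{k\ge0}a_kz^k,\qquad f_\infty(z)=\sum_{k\ge1}a_{-k}z^{-k}. \tag{1.1}$$

When the two series converge in a common annulus, their sum $\sigma$ is the symbol, and the classical theory applies. The simplest matrix outside that theory is the Kac-Murdock-Szegö matrix $K_n(\rho)=[\rho^{|j-k|}]$ with $|\rho|>1$.

Fikioris [1] showed that, for real $\rho$, at most two eigenvalues of $K_n(\rho)$ fail to lie on the image of the unit circle under the analytic continuation of $\sigma$. For complex $\rho$ he found two exponentially large eigenvalues and observed numerically that the others stay near that image. He asked for an account of the complex case in terms of the continued symbol. Following [2], we call an eigenvalue *extraordinary* if its modulus exceeds $n$.

The generating functions of $K_n(\rho)$ have only poles. The same is true of the Hermitian matrices of Trench [3], [4] and of the rational symbols of Day [5]. The indefinite Szegö formula of [6] also allows only poles in the unit disc. We know of no published eigenvalue theorem for the case in which the annulus is destroyed by branch points, as happens for algebraic $f_0$ and $f_\infty$.

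This paper treats that case, with no symmetry assumed. For the class of Definition 2.1, and almost surely after a small random change of the $a_k$, we find the following.

- The continued symbol still governs the spectrum, but it must be evaluated on a curve $\Gamma$ determined by the branch points, and arc length must be replaced by harmonic measure.
- A positive fraction of the eigenvalues is extraordinary.
- The other eigenvalues follow $\sigma(\Gamma)$ even where this curve winds around open sets. For banded non-Hermitian matrices, by contrast, they generally leave the symbol curve [7].

The random change preserves the Toeplitz structure and does not depend on $n$. It is therefore unlike the full random matrix added in [8].

The extremal partition that defines $\Gamma$ comes from two-point Padé approximation. It is due to Buslaev, Martínez-Finkelshtein, and Suetin [9]-[11], who extended Stahl's theory [12]. The closest earlier results are Buslaev's $n$th-root asymptotics of Padé approximants [9] and Yattselev's strong asymptotics for the simplest partitions [13]; see also [14]. They do not discuss eigenvalues. In particular, $n$th-root asymptotics concern the term of order $n^2$ in $\log|\det(T_n-\lambda I)|$, whereas $\lambda$ first appears at order $n$. We borrow lenses and the Airy and Bessel models from Riemann-Hilbert analysis [15], [16], and an averaging argument from Wegner [17].

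Section 2 states the general results. Section 3 reduces them to a lower bound for one singular value. Section 4 contains the main estimate, and Section 5 completes the proofs. Section 6 removes the random change for a family of matrices modelled on $K_n(\rho)$.

Throughout, $\mathbf C^*=\mathbf C\setminus\{0\}$, $n$ is large, and $\ell=\log n$. The letters $C,c$ denote positive constants independent of $n$. We write $A\lesssim B$ if $A\le n^CB$, and $A\approx B$ if also $B\lesssim A$. Singular values are denoted by $s_1\ge s_2\ge\cdots$.

We will use the following compactness theorem [18, Theorem 4.1.9]. Let $u_n$ be subharmonic in a domain and locally uniformly bounded above. Then either $u_n\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$, with $\limsup u_n\le u$ everywhere along that subsequence.

## 2. The contour; statement of results

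**Definition 2.1** The sequence $(a_k)$ is *branched* if the following hold.

(i) The series $f_0$ and $f_\infty$ converge near $0$ and $\infty$, respectively. For some finite $E\subset\mathbf C^*$, both continue analytically along every path in $\mathbf C^*\setminus E$.

(ii) Near each $e\in E$, every branch is a finite sum of terms $(z-e)^\nu\log^l(z-e)\,h(z)$, with $\nu$ real, $l\ge0$ an integer, and $h$ holomorphic at $e$.

(iii) $R_0<R_\infty$, where $|z|<R_0$ and $|z|>R_\infty$ are the largest such regions in which $f_0$ and $f_\infty$, respectively, are meromorphic.

All algebraic $f_0,f_\infty$ satisfy (i) and (ii). Condition (iii) says that there is no symbol on any circle, even if poles are allowed. A nonzero sum as in (ii) is asymptotic, in sectors, to a single term $C(z-e)^\nu\log^l(z-e)$. It is thus bounded above and below by powers of $|z-e|$.

**Definition 2.2** A compact set $F\subset\mathbf C^*$ is an *S-contour* for $(a_k)$ if the following hold.

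(i) Its complement $D$ in the sphere is the union of two disjoint domains $D_0\ni0$ and $D_\infty\ni\infty$, in which $f_0$ and $f_\infty$, respectively, are meromorphic. We put $f=f_0$ in $D_0$ and $f=-f_\infty$ in $D_\infty$.

(ii) Let $g$ be the Green function of $D_0$ with pole $0$ in $D_0$, that of $D_\infty$ with pole $\infty$ in $D_\infty$, and zero on $F$. Every point of $F$ is the origin of a conformal coordinate $\zeta$ in which $g=|\Re\,\zeta^{v/2}|$ for some integer $v\ge1$.

By (ii), $F$ consists of finitely many analytic arcs and their endpoints. Let $\Gamma$ be the union of the arcs that separate $D_0$ from $D_\infty$, oriented with $D_0$ on the left. The other arcs are called *slits*. The signs $+$ and $-$ refer to the left and right sides of an arc.

(iii) The jump $w=f_+-f_-$ does not vanish identically on any slit.

**Proposition 2.3** Every branched sequence has an S-contour. Every such contour contains both a slit and an arc of $\Gamma$.

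Fix an S-contour. The inner radii $r_0,r_\infty$ are defined by $g=\log(r_0/|z|)+o(1)$ at $0$ and $g=\log(r_\infty|z|)+o(1)$ at $\infty$. The two normal derivatives of $g$ agree on each arc, and we put

$$d\omega=\frac1{2\pi}\frac{\partial g}{\partial n_\pm}\,|dz| .$$

This is a probability measure on $F$. On $\Gamma$ it is harmonic measure, seen either from $0$ in $D_0$ or from $\infty$ in $D_\infty$. By Proposition 2.3, $0<\omega(\Gamma)<1$.

On $\Gamma$, the jump $w$ is the continued symbol $\sigma=f_0+f_\infty$. Let $\Sigma$ be the closure in $\mathbf C$ of $\sigma(\Gamma)$. It has zero area. Let $y_1,\dots,y_m$ be the poles of $f$ in $D$, with multiplicity, and define

$$L_n(\lambda)=-\frac{n^2}{4}\log(r_0r_\infty)+n\Big[\sum_{i=1}^mg(y_i)+\int_{F\setminus\Gamma}\log|w|\,d\omega+\int_\Gamma\log|\sigma-\lambda|\,d\omega\Big]. \tag{2.1}$$

**Definition 2.4** The sequence *obeys the Szegö law on $F$* if the eigenvalues $\lambda_1,\dots,\lambda_n$ of $T_n$ satisfy the following as $n\to\infty$.

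(a) For every continuous $\varphi$ with compact support in $\mathbf C$,

$$\frac1n\sum_{j=1}^n\varphi(\lambda_j)\longrightarrow\int_\Gamma\varphi(\sigma(z))\,d\omega(z).$$

(b) Each compact set disjoint from $\Sigma$ contains $O(\log^{11}n)$ eigenvalues.

(c) If $\tau_n\to\infty$ and $\log\tau_n=o(n/\log n)$, then $(1-\omega(\Gamma))n+o(n)$ eigenvalues have modulus greater than $\tau_n$. In particular, this is the number of extraordinary eigenvalues.

(d) For almost every $\lambda\in\mathbf C$, $\ \log|\det(T_n-\lambda I)|=L_n(\lambda)+O(\log^{11}n)$.

**Theorem 2.5** For every branched sequence,

$$\log|\det(T_n-\lambda I)|\le L_n(\lambda)+O(\log^3n)$$

locally uniformly in $\mathbf C\setminus\Sigma$.

**Theorem 2.6** Let $(a_k)$ be branched, with S-contour $F$. Let $\varepsilon>0$, and let $\xi_k$ $(k\in\mathbf Z)$ be independent and uniformly distributed in the unit disc. With probability one, the sequence $a_k+\varepsilon\xi_k/|k|!$ obeys the Szegö law on $F$.

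**Remark 2.7** The change in Theorem 2.6 adds to $\sigma$ a function holomorphic in $\mathbf C^*$. It does not affect $F$, $\omega$, the poles, or the jumps on the slits. The law is understood with the modified $\sigma$.

Proposition 2.3 is essentially in [9]-[11]. We include a proof along the same lines because our remote branches may be singular at $0$ and $\infty$.

*Proof of Proposition 2.3:* Call disjoint domains $D_0\ni0$, $D_\infty\ni\infty$ admissible if $f_0$ and $f_\infty$ are meromorphic in them. Take a sequence of admissible pairs along which $r_0r_\infty$ tends to its supremum. We may assume that the boundaries are smooth and avoid $E$.

By the monodromy theorem, any component of the complement of $D_0$ that misses $E\cup\{\infty\}$ can be added to $D_0$. We do this, and likewise for $D_\infty$. The complements now have boundedly many components.

The image under $1/z$ of the complement of $D_0$ has capacity $1/r_0$, so its components have diameter at most $4/r_0$. If $r_0$ were unbounded, $f_0$ would be single-valued in $\mathbf C\setminus E$. It would then be meromorphic in $\mathbf C$, contrary to Definition 2.1(iii). Thus $r_0$, and likewise $r_\infty$, is bounded above. Both are therefore bounded below, and the complements stay away from $0$ and $\infty$, respectively.

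Take Hausdorff limits of the complements. Let $D_0\ni0$ and $D_\infty\ni\infty$ be the corresponding complementary components of the limits. They are admissible, since their compact subsets eventually lie in the approximating domains. Capacity is continuous under Hausdorff convergence of compact sets with boundedly many components [11, eqn. (3)], so this pair is extremal. Isolated boundary points are at worst poles, and we add them to the domains. The function $g$, extended by zero, is then continuous and subharmonic in $\mathbf C^*$.

Let $\psi_t$ be the flow of a smooth vector field with compact support in $\mathbf C^*\setminus E$. It preserves admissibility. If $g_t$ and $r_0(t),r_\infty(t)$ belong to the moved pair, and $\tilde g=g\circ\psi_t^{-1}$, Green's formula gives

$$\int\big(|\nabla\tilde g|^2-|\nabla g|^2\big)=\int|\nabla(\tilde g-g_t)|^2+2\pi\log\frac{r_0r_\infty}{r_0(t)r_\infty(t)}\ge0 .$$

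The derivative of the left side at $t=0$ therefore vanishes. By Weyl's lemma, $Q=(2\,\partial g/\partial z)^2$ is holomorphic in $\mathbf C^*\setminus E$. It is locally integrable at $E$, so it has at most simple poles there.

Where $Q\ne0,\infty$, use the coordinate $x+iy=\int\sqrt Q\,dz$. Then $\nabla g=(\pm1,0)$ almost everywhere, so $g$ is a convex function of $x$ with slopes $\pm1$. It is harmonic where positive, and hence $g=|x-x_0|$. Continuing this identity around a zero or pole of $Q$ at which $g$ vanishes gives Definition 2.2(ii) for $F=\{g=0\}$. If $w$ vanished on a slit, we could erase part of that slit and increase $r_0r_\infty$. So $F$ is an S-contour.

Any S-contour separates the sphere, so $\Gamma\neq\emptyset$. If it had no slit, the function equal to $g$ in $D_0$ and to $-g$ in $D_\infty$ would extend harmonically to $\mathbf C^*$. It would equal $\log(r_0/|z|)$, and $F$ would be a circle. This contradicts $R_0<R_\infty$. □

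## 3. Quadrature; determinants

Fix $\lambda\notin\Sigma$. After replacing $a_0$ by $a_0-\lambda$, we assume that $\lambda=0$.

Let $V\subset F$ be a finite set of *vertices* containing the endpoints of the arcs, the points of $E\cap F$, and the zeros of $w$ on the slits. Choose it so that each arc $\gamma$ of $F\setminus V$ has two distinct ends. Put $d(z)=\operatorname{dist}(z,V)$.

Near $\gamma$ there is a holomorphic function $\phi$ with $\Re\phi=\pm g$ on the $\pm$ side. It maps $\gamma$ onto a segment of the imaginary axis, and $d\omega=|d\phi|/2\pi$. The *lens* of $\gamma$ is the conformal preimage of a thin rhombus that has this segment as a diagonal. We take the lenses so thin that they are disjoint, and that $f_\pm$ and $1/w$ are holomorphic on their closures, apart from the vertices. There, these functions are $O(d^{-C})$. The same bound holds for $f$ near $F$. In the lenses of $\Gamma$ we have $|w|\ge c$.

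These choices remain valid if we add to $(a_k)$ the coefficients $\beta_k$ of a function holomorphic in $\mathbf C^*$, provided that $\sum|\beta_k|A^{|k|}$ is small for a fixed large $A$. Denote this neighborhood of $(a_k)$ by $\mathcal N$. *All estimates in Sections 3 and 4 are uniform over $\mathcal N$.*

Let $B$ be the symmetric bilinear form

$$B(p_1,p_2)=\big(\operatorname{Res}_0+\operatorname{Res}_\infty\big)\,f\,p_1p_2\,z^{-n}dz \tag{3.1}$$

on polynomials of degree less than $n$. Since $B(z^j,z^k)=a_{n-1-j-k}$, its matrix is $T_n$ with the rows reversed.

On each arc, add an imaginary constant to $\phi$ so that $n\phi$ has distance at least $\pi/2$ from $2\pi i\mathbf Z$ at both ends. The *nodes* are the points of the arcs at which $e^{n\phi}=1$. There are $n+O(1)$ of them. By deleting $O(1)$ nodes, or adding $O(1)$ midpoints between nodes, we obtain exactly $n'=n-m$ points $x_j$. Their distances from one another and from $V$ are at least $cn^{-2}$.

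Consecutive nodes bound arcs of measure $1/n$. Hence, for any function $h$ of bounded variation on the arcs,

$$\Big|\sum_jh(x_j)-n\int h\,d\omega\Big|\le C\big(\sup|h|+\operatorname{Var}h\big). \tag{3.2}$$

Comparison of Laplacians, and of the behavior at infinity, gives

$$W(z):=\int\log|z-t|\,d\omega(t)=\tfrac12\big(g(z)+\log|z|-\log r_\infty\big). \tag{3.3}$$

Put

$$q=\prod_i(z-y_i),\qquad P_*=\prod_j(z-x_j),\qquad P=r_\infty^{n/2}\,qP_* .$$

Apply (3.2) to $h(t)=\log\max(|z-t|,n^{-4})$, whose variation is $O(\ell)$. A disc of radius $r$ has $\omega$-measure $O(r^{1/2})$, so the truncation changes $nW$ by $O(1)$. For bounded $z$ we obtain

$$|P/q|\approx|z|^{n/2}e^{ng/2}\quad\text{if all }|z-x_j|\ge n^{-4},\qquad |P'(x_j)|\approx|x_j|^{n/2}. \tag{3.4}$$

Note also that $ng$ is bounded within distance $n^{-2}$ of $F$.

Let $\mathcal P$ be the space of polynomials of degree less than $n$ that are divisible by $q$. Give it the norm $\|p\|^2=\sum_j|p(x_j)|^2|x_j|^{-n}$. An orthonormal basis is

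$$e_j=\frac{|x_j|^{n/2}P}{(z-x_j)P'(x_j)} .$$

We identify $p$ with its coordinate vector and put $M=[B(e_i,e_j)]$. Write $\hat p=pz^{-n/2}$, with any local branch. By (3.4),

$$|\hat p|\,e^{-ng/2}\lesssim\|p\|\quad\text{near }F. \tag{3.5}$$

Finally, let $\delta=n^{-3}$, and let $\mathcal C_r$ be the oriented boundary of $D\cap\{d>r\}$, in which both sides of each arc are traversed.

**Lemma 3.1** We have $M=\Lambda+\mathcal E$, where $\Lambda$ is diagonal and

$$|\Lambda_{jj}|=\frac{|w(x_j)|}{n|\phi'(x_j)|},\qquad s_j(\mathcal E)\le n^Ce^{-cj/\ell}. \tag{3.6}$$

*Proof:* For $p_1,p_2\in\mathcal P$, the residue theorem writes $2\pi iB(p_1,p_2)$ as an integral over $\mathcal C_\delta$. It consists of integrals over the circles $d=\delta$, and of integrals of $h=wp_1p_2z^{-n}$ over the truncated arcs.

Let $\gamma^\pm$ join the ends of a truncated arc $\gamma$ by following the circles and the $\pm$ boundary of the lens. Use $1=(1-e^{n\phi})^{-1}+(1-e^{-n\phi})^{-1}$ on $\gamma^+$, and move the second term to $\gamma^-$. This gives the Abel-Plana formula

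$$\frac1{2\pi i}\int_\gamma h\,dz=-\sum_{\text{nodes }x}\frac{h(x)}{n\phi'(x)}+\frac1{2\pi i}\sum_\pm\int_{\gamma^\pm}\frac{h\,dz}{1-e^{\pm n\phi}} .$$

The sums over nodes give $\Lambda$, up to a matrix of bounded rank and of norm $\lesssim1$. On $\gamma^\pm$, the function $n\phi$ stays away from $2\pi i\mathbf Z$, so $|1-e^{\pm n\phi}|\ge ce^{ng}$. By (3.5), the remaining form is bounded by

$$n^C\,\|p_2\|\,\max|\hat p_1|e^{-ng/2},$$

where the maximum is over the circles and the paths $\gamma^\pm$.

Cover this set by the discs $d\le\delta$ and by $O(\ell)$ discs of radius comparable to $d$ whose doubles lie in $D\cap\mathbf C^*$. On each doubled disc, $|\hat p_1|e^{-ng/2}$ is within a constant factor of the modulus of a holomorphic function. If $p_1$ vanishes to order $k$ at all the centers, Schwarz's lemma bounds the maximum by $n^C2^{-k}\|p_1\|$. These are $O(k\ell)$ linear conditions, which proves (3.6). □

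We have $|\Lambda_{jj}|\approx1$. We will repeatedly use Weyl's inequality in the following form. If $\|N_0\|\le1$ and $s_j(N)\le e^{t-cj/\ell}$ with $t\ge1$, then

$$\log|\det(N_0+N)|\le\sum_j\log\big(1+s_j(N)\big)\le C\ell t^2. \tag{3.7}$$

From now on, $\eta=\exp(-\ell^5)$.

**Proposition 3.2**

(i) $\log|\det T_n|\le L_n(0)+O(\ell^3)$.

(ii) If the least singular value of $M$ is at least $\eta$, then $\log|\det T_n|\ge L_n(0)-O(\ell^{11})$.

(iii) If $|\lambda|=e^t$ and $1\le t\le n/\ell$, then

$$\log|\det(T_n-\lambda I)|\le L_n(0)+n\,\omega(\Gamma)\,t+O(n+\ell t^2).$$

*Proof:* Complete the $e_j$ to a basis by adding $z^iP/q$ for $0\le i<m$. In this basis, the matrix of $B$ has entries $\lesssim1$, apart from a term $-\mathcal R$ in the new $m\times m$ block, where

$$\mathcal R_{ik}=\sum_{\text{poles }y}\operatorname{Res}_y\,fz^{i+k}G_n\,dz,\qquad G_n=(P/q)^2z^{-n}.$$

This is a fixed nondegenerate form on $\mathbf C[z]/(q)$, composed with multiplication by $G_n$. Near the poles, $|G_n|\approx e^{ng}$. Hence

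$$\|\mathcal R^{-1}\|\le e^{-cn},\qquad \log|\det\mathcal R|=n\sum_i g(y_i)+O(\ell).$$

The Schur complement of the new block is $M'=M+O(e^{-cn})$. Write $M'=\Lambda+\mathcal E'$. Then $\mathcal E'$ still satisfies (3.6).

Relative to the monomials, the determinant of our basis has squared modulus $r_\infty^{nm}\prod_j|x_j|^n/|P_*'(x_j)|$. Therefore

$$\begin{aligned}\log|\det T_n|={}&\sum_j\log\frac{|P_*'(x_j)|}{n|\phi'(x_j)||x_j|^n}-nm\log r_\infty+n\sum_ig(y_i)\\&+\sum_j\log|w(x_j)|+\log|\det(I+\Lambda^{-1}\mathcal E')|+O(\ell).\end{aligned} \tag{3.8}$$

To evaluate the first sum, consider in each lens

$$h=\log|P_*|-\frac n2\log\frac{|z|}{r_\infty}-\log\big|e^{n\phi/2}-e^{-n\phi/2}\big| .$$

It is harmonic except at the $O(1)$ added or deleted points. By (3.4) and the maximum principle, it is $O(\ell)$ outside their $n^{-4}$-neighborhoods.

Remove from $F$ the $\delta$-neighborhoods of these points and of $V$. This changes $n\int h\,d\omega$ by $O(1)$. On what remains, the gradient estimate for harmonic functions gives $\operatorname{Var}h=O(\ell^2)$. The last term of $h$ has mean zero between consecutive nodes. Omitting added points from the sum on the left, we obtain from (3.2)

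$$\sum_jh(x_j)=n\sum_jW(x_j)-n^2\int W\,d\omega+O(\ell^2).$$

At a retained node, $\log\big(|P_*'|/n|\phi'|\big)=nW+h$. At an added point this logarithm is $nW+O(\ell)$. By (3.3), $2W(x_j)=\log(|x_j|/r_\infty)$ and

$$\int W\,d\omega=\tfrac12W(0)-\tfrac12\log r_\infty=\tfrac14\log r_0-\tfrac34\log r_\infty .$$

So the first two terms of (3.8) add up to $-\frac14n^2\log(r_0r_\infty)+O(\ell^2)$. The same use of (3.2) gives $\sum\log|w(x_j)|=n\int\log|w|\,d\omega+O(\ell^2)$. Thus

$$\log|\det T_n|=L_n(0)+\log|\det(I+\Lambda^{-1}\mathcal E')|+O(\ell^2).$$

Now (3.7) gives (i). For (ii), apply (3.7) to $(I+\Lambda^{-1}\mathcal E')^{-1}=I-M'^{-1}\mathcal E'$, using $\|M'^{-1}\|\le2/\eta$.

For (iii), keep the same basis and replace $f_0$ by $f_0-\lambda$. The proof of Lemma 3.1 used no lower bound on $w$. It therefore gives (3.6) with $w-\lambda$ on $\Gamma$, and with an extra factor $e^t$ in the bound for $\mathcal E$. The Schur complement step remains valid because $t=o(n)$. On $\Gamma$ we have $|w-\lambda|\le Ce^t|w|$. Factor out the old $\Lambda$, with its $n\omega(\Gamma)+O(1)$ entries on $\Gamma$ multiplied by $Ce^t$, and apply (3.7). □

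Part (i), being uniform over $\mathcal N$, proves Theorem 2.5.

## 4. Approximate null vectors

For $p\in\mathcal P$, define $c_k(p)$ by

$$p^2z^{-n}=\sum_kc_k(p)\,z^{-k-1},\qquad\text{so that}\qquad B(p,p)=\sum_ka_k\,c_k(p). \tag{4.1}$$

The next proposition says that every approximate null vector is sensitive to one of the central diagonals.

**Proposition 4.1** For all large $n$, if $\|p\|=1$ and $\|Mp\|\le\eta$, then

$$\max_{|k|\le\ell^4}|c_k(p)|\ge\exp(-\ell^4).$$

**Remark 4.2** This fails for matrices with a symbol. For the shift matrix, the null vector sits at one end, and all central $c_k$ vanish. The slit enters in Step 3 below. A similar condition appears in Buslaev's convergence theorem [9].

*Proof of Proposition 4.1:* Call a quantity *tiny* if its modulus is $\lesssim\eta$. For a function $Z$ with poles at the $x_j$, let $Z^\circ$ denote $Z$ minus its principal parts. If these have tiny coefficients, then $Z-Z^\circ$ is tiny at distance at least $n^{-4}$ from the $x_j$.

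*Step 1: auxiliary functions.* The function $\Phi=fpPz^{-n}$ is holomorphic in $D\cap\mathbf C^*$. Let

$$\Psi(z)=-\big(\operatorname{Res}_{t=0}+\operatorname{Res}_{t=\infty}\big)\frac{\Phi(t)\,dt}{t-z}.$$

This is the Laurent polynomial for which $H=\Phi-\Psi$ is holomorphic in $D$ and vanishes at $\infty$. By (3.1) and (3.4),

$$\Psi(x_j)=-B\big(p,\,P/(z-x_j)\big)\quad\text{is tiny}. \tag{4.2}$$

The Cauchy integral of $\Phi$ over $\mathcal C_r$ equals $H$ where $d>r$, and equals $-\Psi$ where $d<r$. Taking $r=\delta/2$ and $r=8\delta$ gives

$$|H|\lesssim\operatorname{dist}(z,F)^{-1}\quad(d\ge\delta),\qquad|\Psi|\lesssim1\quad(d\le4\delta). \tag{4.3}$$

Put $X_1=p/P$ and $X_2=H$. Both are holomorphic in $D$. The partial fraction expansion of $X_1$ gives $|X_1|\lesssim1/\min_j|z-x_j|$.

In each lens, define

$$\Pi_\pm=Pz^{-n/2}e^{\mp n\phi/2},\qquad Y_\pm=\frac{f_\pm pPz^{-n}-\Psi}{\Pi_\pm}. \tag{4.4}$$

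By (4.2), the $Y_\pm$ have at most simple poles at the $x_j$, with tiny residues. Direct calculation gives

$$w\hat p=Y_+e^{-n\phi/2}-Y_-e^{n\phi/2}, \tag{4.5}$$

and, in the $\pm$ half of the lens,

$$Y_\pm=X_2/\Pi_\pm,\qquad Y_\mp=\mp\,w\,\Pi_\pm X_1+X_2/\Pi_\mp . \tag{4.6}$$

At points of that half with $d\ge\delta$, and at distance at least $n^{-4}$ from the $x_j$, we have

$$|w|\approx|\Pi_\pm|\approx1,\qquad|\Pi_\mp|\approx e^{ng}. \tag{4.7}$$

We bound $Y_\pm$ by (4.6) on the boundary of the lens and by (4.4) on the circles $d=\delta$. The maximum principle then gives $|Y_\pm^\circ|\lesssim1$ in the part of the lens where $d\ge\delta$.

*Step 2: $p$ cannot concentrate at the vertices.* Cover the sphere by open sets $O_i$ of three kinds, each carrying a holomorphic vector.

1. The set $\{d>\delta\}$ with the closed lenses of half the angle removed. Its vector is $(X_1,X_2)$.
2. The part of a lens where $d>\delta$. Its vector is $(Y_+^\circ,Y_-^\circ)$.
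3. A disc of radius $4\delta$ about a vertex. Its vector is $(X_1,\Psi)$.

On each overlap, the two vectors are related, up to tiny errors, by a matrix that is $\lesssim1$ together with its inverse. For kinds 1 and 2 this follows from (4.6) and (4.7). For kinds 1 and 3 it follows from $X_2=fP^2z^{-n}X_1-\Psi$. For kinds 2 and 3 it follows from (4.4), where the determinant is $-w$.

Consequently the subharmonic functions $u_i=\log(|\text{vector}|+\eta)$ differ by at most $C_1\ell$ on overlaps.

Each point near $F$ is the center of a disc of radius $c(d+\delta)$ contained in some $O_i$. So there are smooth functions $0\le\chi_i\le1$, compactly supported in $O_i$ and constant far from $F$, with

$$\max_i\chi_i=1,\qquad|\Delta\chi_i|\le C(d+\delta)^{-2}.$$

Put

$$u(z)=\max\{u_i(z)+2C_1\ell\chi_i(z):\ z\in O_i\}.$$

Near the boundary of $O_i$, the index $i$ does not attain the maximum. Hence $u$ is continuous on the sphere, and $\Delta u\ge-2\pi\mu_-$, where $\mu_-$ has density $C\ell(d+\delta)^{-2}$ on a bounded set.

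Write $\Delta u=2\pi(\mu_+-\mu_-)$. The positive measures $\mu_\pm$ have equal mass, which is $O(\ell^2)$. With the chordal distance $[z,t]\le1$, we have

$$u(z)=\bar u+\int\log[z,t]\,d\mu_+(t)-\int\log[z,t]\,d\mu_-(t)$$

for a constant $\bar u$. The last integral is $O(\ell^3)$ uniformly, so $\max u\le\bar u+C\ell^3$. The mean of $u$ over any fixed disc is at least $\bar u-C\ell^2$.

Since $\|p\|=1$, some $|\hat p(x_j)|$ is at least $n^{-1/2}$. Applying (4.5) on the circle $|z-x_j|=n^{-4}$ gives $\max u\ge-C\ell$. We conclude that, on a fixed small disc about $0$,

$$\max\big(|X_1|+|X_2|\big)\ge\exp(-C\ell^3). \tag{4.8}$$

*Step 3: no component is small.* Suppose that the proposition fails along a sequence of $n$. Consider sequences of holomorphic functions on a fixed domain that are $\lesssim1$ on compact subsets. Call such a sequence *negligible* if $\ell^{-3}\log|\cdot|\to-\infty$ locally uniformly.

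By the compactness theorem of Section 1, a sequence negligible on one disc is negligible on the whole domain. Pass to a subsequence along which each of $X_i|_{D_0}$, $X_i|_{D_\infty}$, and $Y_\pm^\circ$ either is negligible or has $\ell^{-3}\log|\cdot|$ convergent in $L^1_{\rm loc}$.

By (4.6) and (4.7), the following are equivalent for any arc:

- $X_1$ is negligible on the $\pm$ side;
- $Y_\mp^\circ$ is negligible;
- $X_2$ is negligible on the $\mp$ side.

An arc of $\Gamma$ thus links $X_1|_{D_0}$ with $X_2|_{D_\infty}$, and $X_2|_{D_0}$ with $X_1|_{D_\infty}$. A slit links $X_1$ with $X_2$ in the same domain. So either all four are negligible or none is. By (4.8), none is.

It follows that no $Y_\pm^\circ$ is negligible. Hence $Y_+^\circ Y_-^\circ$ is not negligible in any lens.

*Step 4: the central coefficients.* Write $p^2z^{-n}=A_0+A_\infty$, where $A_0$ contains the nonnegative powers of $z$ and $A_\infty$ the negative ones. The Cauchy integral of $p^2z^{-n}$ over $\Gamma$ equals $A_0$ in $D_0$ and $-A_\infty$ in $D_\infty$. These functions are therefore $\lesssim\operatorname{dist}(z,F)^{-1}$ in their respective domains.

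By assumption, their first $\lfloor\ell^4\rfloor$ Taylor coefficients, at $0$ and $\infty$ respectively, are at most $\exp(-\ell^4)$. Cauchy's estimates bound the tails by $n^C2^{-\ell^4}$ on small discs. Hence $A_0$ is negligible in $D_0$, and $A_\infty$ is negligible in $D_\infty$.

In a lens of $\Gamma$, the square of (4.5) gives

$$Z:=A_0-\frac{Y_+^2e^{-n\phi}}{w^2}=-A_\infty-\frac{2Y_+Y_-}{w^2}+\frac{Y_-^2e^{n\phi}}{w^2}. \tag{4.9}$$

The principal parts of $Z$ have tiny coefficients, because $Y_+^2-(Y_+^\circ)^2$ is tiny on the circles $|z-x_j|=n^{-4}$.

Use the first expression in the $+$ half and the second in the $-$ half. This gives $|Z^\circ|\lesssim\operatorname{dist}(z,F)^{-2}$ on compact subsets of the lens. The mean value inequality for $\log|Z^\circ|$ improves this to $|Z^\circ|\lesssim1$.

The first expression shows that $Z^\circ$ is negligible in the $+$ half, and hence in the whole lens. The second then shows that $Y_+^\circ Y_-^\circ$ is negligible. This contradicts Step 3. □

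## 5. Least singular value; distribution of the eigenvalues

**Lemma 5.1** Let $M$ be a complex symmetric matrix of order at most $n$ that depends affinely on finitely many real parameters. Let $s$ be its least singular value.

(i) At almost every parameter point there is a unit vector $p$ with $\|Mp\|=s$ and $ds=\Re\,(p^T\,dM\,p)$.

(ii) Along any line parallel to a coordinate axis $t$, $\ \int_{\{s\le\eta\}}|\partial s/\partial t|\,dt\le2n\eta$.

*Proof:* The real quadratic form $\Re\,(p^TMp)$ has eigenvalues $\pm s_j(M)$. An eigenvector for $s$ satisfies $Mp=s\bar p$. Off a proper algebraic subset of the parameters, the multiplicities are locally constant, and first-order perturbation theory gives (i).

Along a line, the characteristic polynomial of this form has degree at most $2n$ in $t$. With finitely many exceptions, each value is therefore taken by $s$ at most $2n$ times. Since $s$ is Lipschitz, the change of variables formula gives (ii). □

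**Lemma 5.2** For a branched sequence, statement (d) of Definition 2.4 implies (a), (b), and (c).

*Proof:* Write $L_n(\lambda)=l_n+nU(\lambda)$, where $U(\lambda)=\int_\Gamma\log|\sigma-\lambda|\,d\omega$ is harmonic off $\Sigma$. Put

$$u_n(\lambda)=\frac1n\big(\log|\det(T_n-\lambda I)|-l_n\big).$$

By Theorem 2.5, the $u_n$ are bounded above on a disc. Since the determinant has degree $n$, they are locally bounded above in $\mathbf C$. By (d), no subsequence tends to $-\infty$.

Any $L^1_{\rm loc}$ limit $u$ satisfies $u\le U$ off $\Sigma$ by Theorem 2.5, and $u\ge U$ almost everywhere by (d). Hence $u_n\to U$ in $L^1_{\rm loc}$. Taking Laplacians gives (a).

In each component of $\mathbf C\setminus\Sigma$, the function $n(u_n-U)$ is locally at most $C\ell^3$. At some fixed point it is at least $-C\ell^{11}$. The Poisson-Jensen formula gives (b).

For (c), translate $\lambda$ so that $0\notin\Sigma$ and (d) holds at $0$. Let $N(r)$ be the number of eigenvalues of modulus at most $r$, and put $t=2\log\tau_n$. Jensen's formula and Proposition 3.2(iii) give

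$$\int_0^{e^t}N(r)\,\frac{dr}r\le\big(\omega(\Gamma)+o(1)\big)nt .$$

Given $\theta>0$, (a) provides a fixed $r_\theta$ such that $N(r)\ge(\omega(\Gamma)-\theta)n$ for all $r\ge r_\theta$ and large $n$. The integral is therefore at least

$$(\omega(\Gamma)-\theta)\,n\,\big(t/2-O(1)\big)+N(\tau_n)\,t/2 .$$

So $|N(\tau_n)/n-\omega(\Gamma)|\le\theta+o(1)$, which proves (c). □

*Proof of Theorem 2.6:* Fix $\lambda$. The set of $\xi=(\xi_k)$ for which $\lambda\notin\Sigma$ is open in the product topology. It is a countable union of open cylinder sets, on each of which the modified sequence, with $\lambda$ subtracted from $a_0$, lies in a single neighborhood $\mathcal N$.

Work on one such set. The basis $e_j$ is then fixed, and $M$ is an affine function of the $\xi_k$ with $|k|<n$. By (4.1),

$$p^T\,dM\,p=\varepsilon\sum_k\frac{c_k(p)}{|k|!}\,d\xi_k .$$

Let $t$ run over the real and imaginary parts of the $\xi_k$ with $|k|\le\ell^4$. By Lemma 5.1(i) and Proposition 4.1, almost everywhere on the event $s\le\eta$ we have

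$$\sum_t\Big|\frac{\partial s}{\partial t}\Big|\ge\frac{\varepsilon\exp(-\ell^4)}{\lfloor\ell^4\rfloor!}.$$

Integrate this inequality and use Lemma 5.1(ii). The probability of the event is at most

$$C\varepsilon^{-1}n\,\ell^4\,\lfloor\ell^4\rfloor!\,\exp(\ell^4-\ell^5),$$

which is summable in $n$.

By the Borel-Cantelli lemma and Proposition 3.2(i),(ii), the formula in (d) holds almost surely on the event $\lambda\notin\Sigma$. Since $\Sigma$ has zero area, Fubini's theorem shows that (d) holds almost surely. Lemma 5.2 completes the proof. □

## 6. Kac-Murdock-Szegö matrices with a branch point

Let $K_n(\rho,\alpha)$ be the complex symmetric Toeplitz matrix with

$$a_0=1,\qquad a_k=\rho^{|k|}\,|k|^{-\alpha}\quad(k\ne0).$$

Thus $K_n(\rho,0)=K_n(\rho)$. We assume that $\alpha>0$, $|\rho|>1$, and $\rho\notin\mathbf R$. In terms of the polylogarithm,

$$f_0=1+\operatorname{Li}_\alpha(\rho z),\qquad f_\infty=\operatorname{Li}_\alpha(\rho/z).$$

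Near $\mu=0$, the function $\operatorname{Li}_\alpha(e^\mu)$ is a holomorphic function plus a nonzero multiple of $\mu^{\alpha-1}$, with an extra factor $\log\mu$ when $\alpha$ is an integer [19, §25.12]. The sequence is branched.

Put $x=(z+z^{-1})/2$ and $x_\rho=(\rho+\rho^{-1})/2\notin\mathbf R$. Let $\mathcal K$ be the continuum of least capacity containing $-1$, $1$, and $x_\rho$. It is classical that $\mathcal K$ lies in the triangle with these vertices and consists of three analytic legs joining them to a fourth point $x_*=(b+b^{-1})/2$. Its Green function is

$$\Big|\Re\int_1^x\sqrt{\frac{t-x_*}{(t^2-1)(t-x_\rho)}}\;dt\Big| ;$$

see [11, §2] and [13, §2].

As in [13], let $F$ be the preimage of $\mathcal K$ in the $z$-plane. Its complementary domains are simply connected. The two legs ending at $\pm1$ lift to a Jordan curve $\Gamma$ through $\pm1$, $b$, and $1/b$. The third leg lifts to two slits. The slit of $D_0$ ends at $1/\rho$, because $x_\rho$ can be reached from infinity outside the triangle.

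The jump on that slit is a nonzero multiple of $(\log\rho z)^{\alpha-1}$, so it vanishes nowhere, except possibly at the tip. The other slit is symmetric to it. Hence $F$ is an S-contour, and $1-\omega(\Gamma)$ is the equilibrium measure of the third leg. Define

$$\Theta(\lambda)=\int_\Gamma\frac{dz}{(\sigma(z)-\lambda)\sqrt{(z-\rho)(z-\rho^{-1})(z-b)(z-b^{-1})}},\qquad\lambda\notin\Sigma, \tag{6.1}$$

where the root is the boundary value of a branch holomorphic in $D_0$.

**Theorem 6.1** Let $\rho\notin\mathbf R$ and $|\rho|>1$.

(i) The matrices $K_n(\rho,1)$ obey the Szegö law on $F$. In particular, the proportion of extraordinary eigenvalues tends to the equilibrium measure of the leg of $\mathcal K$ that ends at $x_\rho$.

(ii) The same holds for $K_n(\rho,\alpha)$ with any $\alpha>0$, provided that $\Theta$ does not vanish identically in any bounded component of $\mathbf C\setminus\Sigma$. This condition is void if $\Sigma$ does not separate the plane.

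The proof shows that here the main diagonal alone detects approximate null vectors.

**Lemma 6.2** Let $\lambda$ range over a small closed disc that avoids $\Sigma$ and the zeros of $\Theta$. Let $M$ correspond to $T_n-\lambda I$. For all large $n$, if $\|p\|=1$ and $\|Mp\|\le\eta$, then $|c_0(p)|\ge\exp(-\ell^4)$.

*Proof:* Suppose that this fails along a sequence for which $\lambda$ converges. Take $V=\{\rho^{\pm1},b^{\pm1}\}$, keep the notation of Section 4, and put

$$\hat H=Hz^{n/2}/P=f\hat p-\Psi z^{n/2}/P .$$

Then $Y_\pm=\hat H_\pm e^{\pm n\phi/2}$ and $\hat p\hat H=X_1X_2$.

We use the cover of Step 2, but now with $\delta$ small and *fixed*. On the set of kind 1 we use the vector

$$\big(\hat p\,e^{-n\psi/2},\ \hat H e^{n\psi/2}\big), \tag{6.2}$$

where $\psi$ is locally holomorphic with $\Re\psi=g$. Its components are defined up to unimodular constants and are regular at $0$ and $\infty$. By (4.5), it is related to $(Y_+,Y_-)$ by a matrix that is bounded together with its inverse. At the vertices we define row vectors $\mathbf v$ by means of the models of [15], [16].

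*The points $b^{\pm1}$.* Choose $\zeta$ with $g=\frac43|\Re\zeta^{3/2}|$, and let $\varsigma=e^{2\pi i/3}$. For $j$ modulo 3, continue $f$ and $\hat H$ from the sector $|\arg\varsigma^j\zeta|<\pi/3$ to the whole disc, obtaining $f^{(j)}$ and $\hat H_j$. The differences $w_j=f^{(j+1)}-f^{(j+2)}$ do not vanish, and $\sum_jw_j\hat H_j=0$. The columns

$$\mathbf y_j=\Big(n^{1/6}\varsigma^j\operatorname{Ai}(\varsigma^jn^{2/3}\zeta),\ \ n^{-1/6}\varsigma^{2j}\operatorname{Ai}'(\varsigma^jn^{2/3}\zeta)\Big)^T$$

sum to zero. Any two of them have a nonzero determinant independent of $n$ and $\zeta$. So the equations $w_j\hat H_j=\mathbf v\,\mathbf y_j$ define a meromorphic $\mathbf v$.

*The points $\rho^{\pm1}$.* Choose $\zeta$ with $g=2\Re\zeta^{1/2}$, and put $\nu=\alpha-1$. Let $\zeta^{\langle\nu\rangle}$ mean $\zeta^\nu$, or $\zeta^\nu\log\zeta$ when $\nu$ is an integer. Then $f=h_0+h_1\zeta^{\langle\nu\rangle}$, with $h_0,h_1$ holomorphic and $h_1$ nowhere zero. With modified Bessel functions of argument $n\zeta^{1/2}$, put

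$$\mathbf i=n^{1/2}\zeta^{-\nu/2}\big(I_\nu,\ \zeta^{1/2}I_{\nu+1}\big)^T,\qquad\mathbf k=n^{1/2}\zeta^{\nu/2}\big(K_\nu,\ -\zeta^{1/2}K_{\nu+1}\big)^T .$$

We have $\det(\mathbf i,\mathbf k)=-1$. For a nonzero constant $\kappa=\kappa(\nu)$, both $\mathbf i$ and $\mathbf k-\kappa\zeta^{\langle\nu\rangle}\mathbf i$ are holomorphic. So the equations $\hat p=\mathbf v\,\mathbf i$ and $\kappa\hat H/h_1=\mathbf v\,\mathbf k$ define a single-valued meromorphic $\mathbf v$.

In both cases the only poles of $\mathbf v$ are at the $x_j$, and the residues are tiny. The large-argument expansions of these functions [19, §§9.7, 10.40] give three facts.

1. On each fixed annulus about a vertex, (6.2) (outside the thinner lenses) and $(Y_+,Y_-)$ are obtained from $\mathbf v$ by matrices that are bounded together with their inverses.
2. At each fixed $z\notin F$ near a vertex, $|\hat p\hat H|\le C|\mathbf v|^2|\zeta|^{-1/2}$ for large $n$, with $C$ independent of $z$.
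3. On the two rays bounding the $j$th sector at $b^{\pm1}$, $|\mathbf y_j|\le C|\zeta|^{-1/4}$ uniformly in $n$.

Replacing $\mathbf v$ and $Y_\pm$ by $\mathbf v^\circ$ and $Y_\pm^\circ$ causes only tiny errors in the overlap relations and in the formulas for $\hat p$ on $F$. Near the $x_j$ this follows from the maximum principle.

Choose fixed compact subsets of the covering sets that still cover the sphere. Let $\mathfrak m$ be the largest norm of the corresponding holomorphic vectors on them. By (4.8), $\mathfrak m\ge\exp(-C\ell^3)$.

Divide $p$ by $\mathfrak m$. The errors still tend to zero, and all the vectors are now bounded on the full covering sets. By Montel's theorem we may assume that they converge, with (6.2) converging up to its unimodular constants. Not all limits vanish. The linking argument of Step 3, with "tends to zero" in place of "negligible", shows that no $Y^\circ_\pm$ tends to zero.

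Let $G=\lim X_1X_2$. It is holomorphic in $D$ and is $O(z^{-2})$ at infinity. By (4.5),

$$G=\mp\lim\,Y_+^\circ Y_-^\circ/w$$

in the $\pm$ half of each lens. Thus $G\not\equiv0$, and $G^2$ continues holomorphically across all arcs. By fact 2, $G^2$ has at most simple poles at the four vertices. Since $G^2=O(z^{-4})$, the function $G$ is a nonzero constant divided by the root in (6.1).

Finally, $c_0(p)=\frac1{2\pi i}\int_\Gamma\hat p^2\,dz$. Near $b^{\pm1}$ we have $|\hat p|^2\le C|\zeta|^{-1/2}$ on $\Gamma$, by fact 3. Elsewhere we square (4.5), and the two oscillating terms vanish in the limit by the Riemann-Lebesgue lemma. Therefore

$$c_0(p)\longrightarrow\frac1{\pi i}\int_\Gamma\frac{G_+\,dz}{\sigma-\lambda},$$

which is a nonzero multiple of $\Theta(\lambda)$. For the original $p$, this gives $|c_0(p)|\ge c\,\mathfrak m^2\ge\exp(-C\ell^3)$, a contradiction. □

*Proof of Theorem 6.1:* As $\lambda\to\infty$, the quantity $-\lambda\Theta(\lambda)$ tends to the integral over $\Gamma$ of the holomorphic differential of an elliptic curve. By Cauchy's theorem in $D_0$, this is, up to sign, twice its integral along the slit. The slit joins two distinct branch points, and the Abel map of an elliptic curve is injective. So the integral is nonzero, and $\Theta\not\equiv0$ in the unbounded component of $\mathbf C\setminus\Sigma$.

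Under the hypothesis of (ii), countably many discs as in Lemma 6.2 therefore cover almost all of $\mathbf C$. On such a disc, apply Lemma 5.1 with the parameters $\Re\lambda$ and $\Im\lambda$. Almost everywhere on the set $s\le\eta$ we have

$$|\nabla s|=|c_0(p)|\ge\exp(-\ell^4).$$

So this set has area at most $Cn\exp(\ell^4-\ell^5)$. The Borel-Cantelli lemma and Proposition 3.2 give (d), and Lemma 5.2 gives (a)-(c). This proves (ii).

For $\alpha=1$ we have

$$e^{1-\sigma}=(1-\rho z)(1-\rho/z)=2\rho\,(x_\rho-x).$$

As $z$ runs over $\Gamma$, the right side runs over a Jordan arc that avoids $0$. Hence $\Sigma$ is a compact subset of finitely many disjoint Jordan arcs, which are lifts of this arc. Such a set does not separate the plane, and (i) follows from (ii). □

## 7. Discussion

The behavior of $K_n(\rho)$ described in [1] depends on the singularities being poles. For $K_n(\rho)$, the relevant values of $x$ fill the segment $[-1,1]$, and two eigenvalues are exponentially large. For $K_n(\rho,1)$ with non-real $\rho$ and $|\rho|>1$, the segment is bent into two legs of $\mathcal K$, and the third leg accounts for a positive fraction of the spectrum.

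Two questions remain open.

(i) We have not decided whether every branched sequence obeys the Szegö law. Theorem 2.5 holds without exception. The matching lower bound is proved only almost surely, or in the setting of Theorem 6.1.

(ii) Definition 2.4(c) shows that almost all extraordinary eigenvalues are very large, but it does not locate them. Their distribution on the scale $n^{-1}\log|\lambda|$ presumably requires a family of extremal problems in which the contour depends on that scale.
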